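\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HAS}{\ensuremath{\mathcal{HAS}}}
\newcommand{\Viol}{\ensuremath{\mathcal{HAS}\text{-}\mathrm{Viol}}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\varepsilon}}
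\newcommand{\rt}{\mathrm{root}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{A Short Proof of Cross-Modal Transfer of\\ Hierarchical Concept Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive training can pass the geometry of a taxonomy from images to text. Nguyen, Ding, MacDonald and Vidal recently proved this in a model with fixed image embeddings, both for a linear contrastive loss and for strongly regularized InfoNCE. Their InfoNCE proof derives a softmax fixed-point equation and estimates its remainder. In this paper, we give one short proof for both losses that needs neither step. Up to a constant, InfoNCE is a linear loss plus a nonnegative Jensen gap. After completing the square, a comparison of the objective at two points locates the minimizer. The resulting theorems have weaker hypotheses than the original ones and half their slack.
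\end{abstract}

\section{Introduction}

CLIP~\citep{radford} trains an image encoder and a text encoder so that each image scores highly against its own caption. The objective makes no reference to a taxonomy, but the learned embeddings reflect one: the vector for \texttt{dog} tends to be nearer in angle to \texttt{corgi} than to \texttt{sparrow}.

\citet{source} call this ordering \emph{Hierarchical Angular Separation} (\HAS) and explain how text acquires it. In their model the image embeddings are fixed, and an image may be captioned by any ancestor of its class. Their main result, Theorems~4.6 and~4.9 of~\citep{source}, says that the optimal text embeddings violate \HAS{} no more often than the image prototypes violate or nearly violate it.

Most of the work in their proof goes into locating the InfoNCE minimizer, which has no closed form. They derive its fixed-point equation, use that equation to bound the minimizer and the logits, and apply a Lipschitz estimate for the softmax. The resulting remainder is controlled by a further tail bound on the largest image embedding. This leads us to ask: \emph{how much does one need to know about the softmax to prove transfer?} It turns out that Jensen's inequality and the differentiability of log-sum-exp are enough.

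\myparagraph{Paper Contributions} We reprove both transfer theorems in full.
\begin{enumerate}
\item \textbf{One comparison handles both losses.} Up to a constant, each regularized objective equals
\[
\tfrac{1}{2\lambda}\|\lambda\bA-\bG\|_F^2+J(\bA),\qquad J\ge 0,\quad J(\bm 0)=0,
\]
where $\bG$ consists of centered image means. Testing the minimizer against $\bG/\lambda$ replaces the whole chain of estimates above. The linear loss is the case $J=0$.
\item \textbf{The guarantees improve.} Measuring perturbations by angles halves the slack in both theorems. The proof also gives an explicit value for the universal constant.
\end{enumerate}

\section{Related Work}

\myparagraph{Transfer of Hierarchical Structure}
The model, the definitions and the theorems are due to \citet{source}, whose proof is the only earlier one we know. We keep their outline: each text embedding is shown to be a positive multiple of a perturbed prototype, and cosines are shown to be stable under that perturbation. Our contribution is a shorter way to carry it out. We use none of their lemmas.

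\myparagraph{Unconstrained Features Model}
Treating embeddings as free variables goes back to work on neural collapse~\citep{mixon,zhu}. Jensen's inequality is a familiar tool there, where optimal configurations are identified through its equality case~\citep{graf,zhu}. We use it at a point where equality need not hold, and only to discard a nonnegative term.

\myparagraph{Contrastive Learning Theory}
The linear loss is studied by \citet{ji}. \citet{wang} observed by Taylor expansion that InfoNCE~\citep{oord} becomes a linear loss at high temperature. We use the exact identity behind that approximation, since the sign of the error is what lets us compare minimizers.

\myparagraph{Standard Tools}
Testing a penalized minimizer against a known point is the usual ``basic inequality'' of penalized estimation. The limit it gives here is an instance of the first-order behavior of proximal maps~\citep{parikh}. Our tail bound uses the Gaussian averaging argument of \citet{hsu} in place of the net argument in~\citep{source}. We include the proofs of both facts.

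\section{Hierarchical Angular Separation}

\myparagraph{Hierarchy}
Fix a rooted tree on the node set $V=[M]$, and let $V':=V\setminus\{\rt\}$. An \emph{anchor} is a node $u\in V'$ that is not a leaf. Write $\mathrm{Desc}(u)$ for its strict descendants. Its \emph{off-branch set} $\mathcal O_u\subseteq V'$ consists of the nodes other than $u$ that are neither ancestors nor descendants of $u$.

\begin{definition}[\HAS{} Violation Percentage~\citep{source}]
Given nonzero vectors $\bh=(\bh_k)_{k\in V'}$, an anchor $u$ and a slack $\tau\ge0$, put
\[
s_u^{\bh}:=\min_{v\in\mathrm{Desc}(u)}\cos(\bh_u,\bh_v),\qquad
W_\tau^{\bh}(u):=\{w\in\mathcal O_u:\cos(\bh_u,\bh_w)\ge s_u^{\bh}-\tau\}.
\]
When $\mathcal O_u\neq\varnothing$, the violation percentage is $\Viol^{\bh}_\tau(u):=100\,|W^{\bh}_\tau(u)|/|\mathcal O_u|$.
\end{definition}

This percentage is nondecreasing in $\tau$, and it is unchanged when each $\bh_k$ is multiplied by its own positive scalar. We write $\Viol^{\mathrm{txt}}(u)$ for its value on the optimal text embeddings at $\tau=0$, and $\Viol^{\mathrm{img}}_\tau(u)$ for its value on the image prototypes introduced next.

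\section{Transfer of Hierarchical Angular Separation from Image to Text}

We recall the model of~\citep{source} in Section~\ref{sec:setup}. In Sections~\ref{sec:lin} and~\ref{sec:nce} we put the two losses into a common form and state their transfer theorems.

\subsection{Setup and Notation}\label{sec:setup}

\myparagraph{Prototypes, images and captions}
Every node $k$ carries a prototype $\bmu_k\in\R^d$, and we assume $\rho_{\min}:=\min_{k\in V'}\|\bmu_k\|>0$. There are $N$ images, equally many for each leaf, and $M,N\ge2$. Image $j$ has a fixed leaf $y_j$ and a fixed caption $c_j$ on the path from the root to $y_j$. Let $\mathcal P_k:=\{j:c_j=k\}$, $N_k:=|\mathcal P_k|$ and $N_{\min}:=\min_{k\in V'}N_k$.

\begin{assumption}[Prototype variation]\label{as:noise}
The embedding of image $j$ is $\bz_j=\bmu_{y_j}+\beps_j$. The vectors $\beps_j$ are independent and centered, with $\E e^{\bm t^\top\beps_j}\le e^{\sigma^2\|\bm t\|^2/2}$ for all $\bm t\in\R^d$.\footnote{A centered scalar variable of sub-Gaussian Orlicz norm at most $\sigma$ satisfies $\E e^{tX}\le e^{c\sigma^2t^2}$ for an absolute constant $c$~\citep[Lemma~5.5]{vershynin}. Using the Orlicz convention therefore changes only the universal constant $C$ below.}
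\end{assumption}
\begin{assumption}[Leaf-uniform coverage]\label{as:cover}
For $k\in V'$, the set $\mathcal P_k$ is nonempty, and all leaves of the subtree rooted at $k$ are equally represented in it.
\end{assumption}
\begin{assumption}[Prototype consistency]\label{as:cons}
Each $\bmu_k$, $k\in V$, is the mean of the leaf prototypes in the subtree rooted at $k$.
\end{assumption}

\myparagraph{A linear form common to both losses}
The images $\bZ=[\bz_1,\dots,\bz_N]$ are held fixed, and the text embeddings $\bA=[\ba_1,\dots,\ba_M]$ are optimized with ridge parameter $\lambda>0$. Let $\bar\ba$ and $\bar\bz$ be the means of the columns of $\bA$ and $\bZ$, and let $\bar\bz_k$ be the mean of the $\bz_j$ over $\mathcal P_k$. For weights $\alpha,\beta\ge1$, define $\bG=[\bg_1,\dots,\bg_M]$ through the Frobenius inner product:
\begin{equation}\label{eq:G}
\langle\bG,\bA\rangle:=\frac12\sum_{j=1}^N\Big[\alpha\,(\ba_{c_j}-\bar\ba)^\top\bz_j+\beta\,\ba_{c_j}^\top(\bz_j-\bar\bz)\Big].
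\end{equation}
Reading off the coefficient of $\ba_k$ gives, for $k\in V'$,
\begin{equation}\label{eq:g}
\bg_k=m_k(\bar\bz_k-\xi_k\bar\bz),\qquad
m_k:=\frac{\alpha+\beta}{2}N_k\ge N_{\min},\qquad
\xi_k:=\frac{\alpha N/M+\beta N_k}{(\alpha+\beta)N_k}.
\end{equation}
Fix any constant $C\ge2$. With $\xi_{\max}:=\max_{k\in V'}\xi_k$ and $\epsilon\in(0,1)$, the error term is
\begin{equation}\label{eq:D}
D_\epsilon:=\xi_{\max}\|\bmu_{\rt}\|+C\sigma\left(\sqrt{\frac{d+\log(M-1)+\log(4/\epsilon)}{N_{\min}}}+\xi_{\max}\sqrt{\frac{d+\log(4/\epsilon)}{N}}\right).
\end{equation}

\subsection{Linear Contrastive Loss Analysis}\label{sec:lin}

The regularized linear loss is
\[
\mathcal L^{\mathrm{lin}}(\bA):=-\frac12\sum_{j=1}^N\Bigg[2\ba_{c_j}^\top\bz_j-\frac{1}{M-1}\sum_{k\ne c_j}\ba_k^\top\bz_j-\frac1{N-1}\sum_{i\ne j}\ba_{c_j}^\top\bz_i\Bigg]+\frac\lambda2\|\bA\|_F^2 .
\]
Any $K$ numbers with mean $\bar s$ satisfy $s_i-\frac1{K-1}\sum_{l\ne i}s_l=\frac K{K-1}(s_i-\bar s)$. Hence
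\begin{equation}\label{eq:lin}
\mathcal L^{\mathrm{lin}}(\bA)=-\langle\bG,\bA\rangle+\frac\lambda2\|\bA\|_F^2,
\qquad (\alpha,\beta)=\Big(\frac M{M-1},\frac N{N-1}\Big).
\end{equation}
For these weights, $\xi_k$ and $D_\epsilon$ are the quantities $\xi_k^{\mathrm{lin}}$ and $D^{\mathrm{lin}}_\epsilon$ of~\citep{source}.

\begin{theorem}[\HAS{} Transfer for the Linear Loss]\label{thm:lin}
Let Assumptions~\ref{as:noise}--\ref{as:cons} hold, let $\lambda>0$ and $\epsilon\in(0,1)$, and suppose $\eta:=D_\epsilon<\rho_{\min}$. With probability at least $1-\epsilon$, the minimizer of $\mathcal L^{\mathrm{lin}}$ is nonzero at every node of $V'$, and
\begin{equation}\label{eq:transfer}
\Viol^{\mathrm{txt}}(u)\le\Viol^{\mathrm{img}}_{4\eta/\rho_{\min}}(u)\qquad\text{for every anchor }u.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. Theorem~4.6 of~\citep{source} assumes $D_\epsilon<\rho_{\min}/4$ and has the larger slack $8D_\epsilon/\rho_{\min}$, so it follows.

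\subsection{InfoNCE Loss Analysis}\label{sec:nce}

The regularized symmetric InfoNCE loss is
\[
\mathcal L^{\mathrm{nce}}(\bA):=\frac12\sum_{j=1}^N\Bigg[-2\ba_{c_j}^\top\bz_j+\log\sum_{k=1}^Me^{\ba_k^\top\bz_j}+\log\sum_{i=1}^Ne^{\ba_{c_j}^\top\bz_i}\Bigg]+\frac\lambda2\|\bA\|_F^2 .
\]
For $\bs\in\R^K$ with mean $\bar s$, define the \emph{Jensen gap} $\varphi(\bs):=\log\big(\frac1K\sum_ie^{s_i}\big)-\bar s$. It is smooth, it vanishes at $\bm0$, and it is nonnegative by Jensen's inequality. The same three properties pass to
\[
J(\bA):=\frac12\sum_{j=1}^N\big[\varphi(\bA^\top\bz_j)+\varphi(\bZ^\top\ba_{c_j})\big].
\]
Substituting $\log\sum_ie^{s_i}=\log K+\bar s+\varphi(\bs)$ for both logarithms gives
\begin{equation}\label{eq:nce}
\mathcal L^{\mathrm{nce}}(\bA)=\frac N2\log(MN)-\langle\bG,\bA\rangle+J(\bA)+\frac\lambda2\|\bA\|_F^2,
\qquad(\alpha,\beta)=(1,1).
\end{equation}
Those three properties are all we need to locate the minimizer.

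\begin{proposition}[Two-Point Comparison]\label{prop:compare}
Let $J\ge0$ be differentiable with $J(\bm0)=0$, and let $\bG$ be any matrix. For $\lambda>0$, the function $-\langle\bG,\bA\rangle+J(\bA)+\frac\lambda2\|\bA\|_F^2$ has a minimizer, and every minimizer $\bA^*$ satisfies
\begin{equation}\label{eq:compare}
\|\lambda\bA^*-\bG\|_F^2\le2\lambda\big[J(\bG/\lambda)-J(\bA^*)\big]\le2\lambda J(\bG/\lambda).
\end{equation}
The right-hand side tends to $0$ as $\lambda\to\infty$.
\end{proposition}

We prove this in Appendix~\ref{app:compare}. Transfer for InfoNCE then follows by the same argument as for the linear loss.

\begin{theorem}[\HAS{} Transfer for InfoNCE]\label{thm:nce}
Let Assumptions~\ref{as:noise}--\ref{as:cons} hold and let $\epsilon\in(0,1)$. Compute $D_\epsilon$ with $\alpha=\beta=1$, and fix $\eta$ with $D_\epsilon<\eta<\rho_{\min}$. There is a deterministic $\lambda_0>0$ with the following property. For each $\lambda\ge\lambda_0$, with probability at least $1-\epsilon$, the minimizer of $\mathcal L^{\mathrm{nce}}$ is nonzero at every node of $V'$ and satisfies~\eqref{eq:transfer}.
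\end{theorem}

The proof is in Appendix~\ref{app:transfer}. For $\alpha=\beta=1$, our $\xi_k$ is the $\xi_k^{\mathrm{nce}}$ of~\citep{source}, and their error term is $D^{\mathrm{nce}}_\epsilon=D_{\epsilon/2}\ge D_\epsilon$. Their Theorem~4.9 assumes $0<D^{\mathrm{nce}}_\epsilon<\rho_{\min}/8$ and has slack $16D^{\mathrm{nce}}_\epsilon/\rho_{\min}$. It follows by taking $\eta=2D^{\mathrm{nce}}_\epsilon$, which gives slack $8D^{\mathrm{nce}}_\epsilon/\rho_{\min}$.

\begin{remark}[Size of the threshold]
Like Theorem~4.9 of~\citep{source}, Theorem~\ref{thm:nce} asserts only that $\lambda_0$ exists. The proof in~\citep{source} also yields a formula for it. In Appendix~\ref{app:explicit} we obtain a smaller one from~\eqref{eq:compare}. Neither theorem depends on that appendix.
\end{remark}

\myparagraph{Limitations}
We simplify the proof and leave the model as it is. The images remain fixed, a ridge penalty stands in for normalization, and the InfoNCE guarantee requires large $\lambda$. The bound~\eqref{eq:transfer} is informative only when $\eta<\rho_{\min}/2$, since two cosines differ by at most $2$.

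\section{Conclusion}

We gave a common proof of \HAS{} transfer for the linear and InfoNCE losses. The two objectives have the same form up to a nonnegative term that is flat at the origin, so a single comparison places both minimizers near rescaled, centered image means. Concentration of those means and the triangle inequality for angles finish the argument. We do not address transfer under weak regularization, which \citet{source} observe numerically and leave open.

\appendix

\section{Supporting Lemmas}

\subsection{Prototype geometry}

\begin{lemma}[Stability of violations]\label{lem:angle}
Suppose $\|\bx_k-\bmu_k\|\le\eta<\rho_{\min}$ for all $k\in V'$. Then each $\bx_k$ is nonzero, and $W_0^{\bx}(u)\subseteq W^{\bmu}_{4\eta/\rho_{\min}}(u)$ for every anchor $u$.
\end{lemma}
\begin{proof}
Since $\bx_k^\top\bmu_k\ge\|\bmu_k\|(\|\bmu_k\|-\eta)>0$, the vector $\bx_k$ is nonzero and makes an acute angle with $\bmu_k$. The distance from $\bmu_k$ to the line $\R\bx_k$ is $\|\bmu_k\|\sin\angle(\bx_k,\bmu_k)$, and it is at most $\eta$. Thus $\angle(\bx_k,\bmu_k)\le\theta:=\arcsin(\eta/\rho_{\min})$.

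By the triangle inequality for angles, $\angle(\bx_k,\bx_l)$ and $\angle(\bmu_k,\bmu_l)$ differ by at most $2\theta<\pi$. As $|\cos a-\cos b|\le2|\sin\frac{a-b}2|$, their cosines differ by at most $\delta:=2\sin\theta=2\eta/\rho_{\min}$. In particular $s_u^{\bx}\ge s_u^{\bmu}-\delta$, so every $w\in W_0^{\bx}(u)$ satisfies
\[
\cos(\bmu_u,\bmu_w)\ge\cos(\bx_u,\bx_w)-\delta\ge s^{\bx}_u-\delta\ge s_u^{\bmu}-2\delta.\qedhere
\]
\end{proof}

\subsection{Concentration}

\begin{lemma}[Norm of a sub-Gaussian average]\label{lem:tail}
Under Assumption~\ref{as:noise}, fix a nonempty $S\subseteq[N]$ and $p\in(0,1)$. With probability at least $1-p$,
\[
\Big\|\frac1{|S|}\sum_{j\in S}\beps_j\Big\|\le2\sigma\sqrt{\frac{d+\log(1/p)}{|S|}} .
\]
\end{lemma}
\begin{proof}
If $\sigma=0$, the noise vanishes almost surely. Otherwise put $X:=\sum_{j\in S}\beps_j/(\sigma\sqrt{|S|})$, so that $\E e^{\bm t^\top X}\le e^{\|\bm t\|^2/2}$ by independence. Let $Y\sim\mathcal N(\bm0,\bm I_d)$ be independent of $X$. Integrating $e^{X^\top Y/\sqrt2}$ in the two possible orders gives
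\[
\E e^{\|X\|^2/4}=\E e^{X^\top Y/\sqrt2}\le\E e^{\|Y\|^2/4}=2^{d/2}\le e^d .
\]
By Markov's inequality, $\|X\|^2>4(d+\log(1/p))$ has probability at most $p$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compare} (Two-Point Comparison)}\label{app:compare}

\begin{proof}
Adding the constant $\|\bG\|_F^2/(2\lambda)$ turns the objective into $\frac1{2\lambda}\|\lambda\bA-\bG\|_F^2+J(\bA)$. This is continuous and coercive, so it has a minimizer. Its value at $\bA^*$ is at most its value at $\bG/\lambda$, which is $J(\bG/\lambda)$. Together with $J(\bA^*)\ge0$, this gives~\eqref{eq:compare}. Finally, $J$ attains its minimum value $0$ at the origin, so $\lambda J(\bG/\lambda)\to\langle\nabla J(\bm0),\bG\rangle=0$.
\end{proof}

\section{Proof of Hierarchical Angular Separation Transfer for Both Losses}\label{app:transfer}

\begin{proof}[Proof of Theorems~\ref{thm:lin} and~\ref{thm:nce}]
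Use the weights $(\alpha,\beta)$ of the loss in question, and take $J=0$ for the linear loss.

\medskip\noindent\textbf{Step 1: The centered means are near the prototypes.}
An image captioned $k$ comes from a leaf in the subtree rooted at $k$. Assumptions~\ref{as:cover} and~\ref{as:cons} therefore give $\E\bar\bz_k=\bmu_k$ for $k\in V'$. Since all leaves have equally many images, also $\E\bar\bz=\bmu_{\rt}$. Apply Lemma~\ref{lem:tail} to each of the $M-1$ sets $\mathcal P_k$ with $p=\epsilon/(4(M-1))$, and to $[N]$ with $p=\epsilon/4$. By~\eqref{eq:g}, \eqref{eq:D} and a union bound, with probability at least $1-\epsilon/2$ every $k\in V'$ satisfies
\[
\|\bg_k/m_k-\bmu_k\|\le\|\bar\bz_k-\bmu_k\|+\xi_k\|\bar\bz-\bmu_{\rt}\|+\xi_k\|\bmu_{\rt}\|\le D_\epsilon .
\]

\noindent\textbf{Step 2: The rescaled minimizer is near the centered means.}
Put $\bx_k:=\lambda\ba_k^*/m_k$ for $k\in V'$. By~\eqref{eq:lin} or~\eqref{eq:nce}, Proposition~\ref{prop:compare} applies and gives
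\[
\|\bx_k-\bg_k/m_k\|\le r_\lambda:=\sqrt{2\lambda J(\bG/\lambda)}\,\big/N_{\min}.
\]
For the linear loss, $r_\lambda=0=\eta-D_\epsilon$. For InfoNCE, $r_\lambda$ is a continuous function of $\bZ$, and it tends to $0$ as $\lambda\to\infty$ for every value of $\bZ$. It therefore tends to $0$ in probability. Since $\eta>D_\epsilon$, there is a deterministic $\lambda_0>0$ such that $\Pr(r_\lambda>\eta-D_\epsilon)\le\epsilon/2$ for all $\lambda\ge\lambda_0$.

\medskip\noindent\textbf{Step 3: Compare the violations.}
By Steps 1 and 2, with probability at least $1-\epsilon$ we have $\|\bx_k-\bmu_k\|\le\eta$ for all $k\in V'$. Each $\ba_k^*$ is a positive multiple of $\bx_k$, so Lemma~\ref{lem:angle} shows that it is nonzero and that~\eqref{eq:transfer} holds.
\end{proof}

\section{An Explicit Regularization Threshold}\label{app:explicit}

Keeping the term $J(\bA^*)$ in~\eqref{eq:compare} gives a threshold that depends on the noise only through $\sigma$.

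\begin{proposition}[Explicit threshold]
In Theorem~\ref{thm:nce} one may take
\[
\lambda_0=\frac{4N^2R^3}{N_{\min}(\eta-D_\epsilon)},\qquad
R:=\max_{\ell\text{ a leaf}}\|\bmu_\ell\|+2\sigma\sqrt{d+\log(2N/\epsilon)} .
\]
Moreover, one event of probability at least $1-\epsilon$ serves for all $\lambda\ge\lambda_0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:tail} to each singleton with $p=\epsilon/(2N)$. With probability at least $1-\epsilon/2$, all $\|\bz_j\|\le R$. On this event, \eqref{eq:G} gives
\[
\|\bG\|_F\le\sum_{k\in V}\|\bg_k\|\le\sum_{k\in V}\Big(\frac{3N_k}2+\frac N{2M}\Big)R=2NR .
\]
The second derivative of $\varphi$ at $\bs$ in direction $\bh$ is the variance of the entries of $\bh$ under weights proportional to $e^{s_i}$, so it lies in $[0,\max_ih_i^2]$. Hence $J$ is convex and its Hessian has norm at most $NR^2$. As $\nabla J(\bm0)=\bm0$, we get $\|\nabla J(\bG/\lambda)\|_F\le2N^2R^3/\lambda$. By~\eqref{eq:compare} and convexity,
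\[
\|\lambda\bA^*-\bG\|_F^2\le2\big\langle\nabla J(\bG/\lambda),\,\bG-\lambda\bA^*\big\rangle,
\qquad\text{so}\qquad
\|\lambda\bA^*-\bG\|_F\le\frac{4N^2R^3}{\lambda}.
\]
Thus $\|\bx_k-\bg_k/m_k\|\le\eta-D_\epsilon$ for all $k\in V'$ and all $\lambda\ge\lambda_0$. Use this in place of Step~2 of Appendix~\ref{app:transfer}.
\end{proof}

For $\eta=2D_\epsilon^{\mathrm{nce}}$, this threshold is at most $4N^2R^3/(N_{\min}D^{\mathrm{nce}}_\epsilon)$. The threshold in Appendix~F of~\citep{source} has the same form, up to the constants inside $R$, with $2N^2(N+1)\sqrt{M+N}$ in place of $4N^2$.

\end{document}
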